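# The Distortion of Threshold Approval Matching with Personal Thresholds and Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In threshold approval matching, $n$ agents with unit-sum utilities over $n$ items report which items exceed each of $t$ thresholds, and everyone is given the same thresholds. We ask whether it helps to give different agents different thresholds, chosen deterministically. For every fixed $t\ge1$, this alone does not improve the distortion $\Theta(n^{1/t})$ of deterministic mechanisms. Neither does asking for rankings alongside common thresholds. The two changes together do help: the best possible distortion becomes $\Theta(n^{(t+2)/(t+1)^2})$. Two threshold vectors fixed in advance attain this bound, and $t$ adaptive approval or value queries per agent cannot beat it. This also closes the gap between $\Omega(n^{1/(t+1)})$ and $O(n^{1/t})$ for deterministic unit-sum matching with rankings and $t$ value queries. When the output may be a lottery, we show that rankings give $\Theta(n^{1/(t+2)})$ and that personal thresholds add nothing asymptotically. Finally, we determine the deterministic distortion with rankings when each agent has her own bounded number of thresholds.

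## 1 Introduction

A conference usually sends all its reviewers the same bidding form, on which labels such as "eager" and "willing" are meant to have the same meaning for everyone. Latifian and Voudouris (2024) modeled such a form as a vector of $t$ utility thresholds, against which *agents* classify *items*. They measured its quality by the *distortion*, the worst-case ratio between the optimal social welfare and the welfare of the computed matching. For unit-sum utilities, they proved that the best distortion is $\Theta(n^{1/t})$ for deterministic mechanisms and $\Theta(n^{1/(t+1)})$ for randomized ones.

Nothing forces the organizers to use a single form. Giving some reviewers different thresholds requires no extra work from anyone, no interaction, and no randomness. *Should all agents be given the same thresholds?* Since the agents are indistinguishable before they bid, one may expect that treating them differently is pointless. We show that this is so when the approval sets are all that the mechanism sees, but not when a deterministic mechanism also sees how the agents rank the items.

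### 1.1 Our Contribution

Throughout, utilities are unit-sum and queries are chosen deterministically. As in the work of Latifian and Voudouris, a *randomized* mechanism randomizes only its output. We compare *common* thresholds, *personal* thresholds fixed in advance, and *adaptive* mechanisms, which make $t$ approval or value queries per agent. For every fixed $t\ge1$, the best possible distortion is as follows.

| Mechanism | Common thresholds | Personal thresholds, or adaptive |
|---|---|---|
| Deterministic, no rankings | $\Theta(n^{1/t})$ † | $\Theta(n^{1/t})$ |
| Deterministic, rankings | $\Theta(n^{1/t})$ | $\Theta(n^{(t+2)/(t+1)^2})$ |
| Randomized, no rankings | $\Theta(n^{1/(t+1)})$ † | $\Theta(n^{1/(t+1)})$ |
| Randomized, rankings | $\Theta(n^{1/(t+2)})$ | $\Theta(n^{1/(t+2)})$ |

The entries marked †, and hence all upper bounds $O(n^{1/t})$ and $O(n^{1/(t+1)})$, are due to Latifian and Voudouris. The remaining lower bounds are in Section 3 and the remaining upper bounds in Section 4. Our adaptive lower bounds lose a factor polynomial in $t$, so we claim tightness only for fixed $t$.

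The main result is in the second row. One threshold per agent gives $\Theta(n^{3/4})$ instead of $\Theta(n)$, and two give $\Theta(n^{4/9})$ instead of $\Theta(\sqrt n)$. The mechanism uses two forms. A small *panel* of agents receives thresholds designed to guarantee a minimum amount of welfare. This guarantee allows the form of all other agents to ignore small utilities.

With rankings, our mechanisms can also be implemented with $t$ adaptive yes/no questions per agent. We thus obtain the tight bound $\Theta(n^{(t+2)/(t+1)^2})$ for deterministic unit-sum matching with $t$ value queries, improving both the best known upper bound and the best known lower bound.

In Section 5, each agent has her own budget of thresholds. For bounded budgets, we determine the deterministic distortion with rankings up to a constant factor. We also show that, without rankings, $t+o(1)$ thresholds per agent *on average* give deterministic distortion $O((n\log^2n)^{1/(t+1)})$, which is nearly the randomized bound for $t$ thresholds.

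### 1.2 Related Work

Distortion was introduced by Procaccia and Rosenschein (2006). For unit-sum one-sided matching with rankings alone, it is $\Theta(\sqrt n)$ with randomization (Filos-Ratsikas et al., 2014) and $\Theta(n^2)$ without (Amanatidis et al., 2022a). Our two new exponents reduce to these at $t=0$.

The closest line of work supplements rankings with $t$ value queries per agent. For deterministic mechanisms, Amanatidis et al. (2022a) proved lower bounds of $\Omega(n^{1/t}/t)$ for unrestricted utilities and $\Omega(n^{1/(t+1)}/t)$ for unit-sum utilities. The upper bounds hold without normalization: $O(\sqrt n)$ for $t=2$ (Amanatidis et al., 2022b), then $O(tn^{1/t})$ (Ebadian and Shah, 2025), and most recently $2+(n-2)^{1/t}$ for $t\ge2$ (Amanatidis et al., 2026). To our knowledge, no exponent below $1/t$ was known for unit-sum utilities. The last paper also achieves distortion $O(\log n/\log\log n)$ with one *randomly chosen* query per agent, so our lower bounds do need deterministic queries.

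We borrow three tools from these papers:

- layers of geometrically growing size in lower bounds (Amanatidis et al., 2022a);
- serial dictatorship with several copies of each item (Amanatidis et al., 2022b);
- greedy matching over decreasing thresholds, with one query per agent and threshold (Amanatidis et al., 2026).

The new ingredients are the panel and a lower bound that interleaves two different geometric scales.

Ma et al. (2021) combined rankings with yes/no threshold questions, and obtained distortion $O(n^{2/3})$ for unit-sum utilities with one non-adaptive question per agent-item pair. Their threshold may change from item to item, so their model is richer than one approval set per agent. Bhaskar et al. (2018) gave voters independent random thresholds in multiwinner elections, and Latifian et al. (2026) studied common thresholds in that setting. Rankings and approvals have also been combined under metric costs (Anshelevich et al., 2024; Gkatzelis et al., 2026).

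## 2 The One-Sided Matching Problem

There is a set $\mathcal N$ of $n\ge2$ agents and a set $\mathcal M$ of $n$ items. Each agent $i$ has a utility function $u_i:\mathcal M\to[0,1]$ with $\sum_a u_i(a)=1$. Her *ranking* is a strict order of the items along which $u_i$ is non-increasing.

A matching $A$ gives each agent $i$ a distinct item $A_i$, and has social welfare $\mathsf{sw}(A)=\sum_i u_i(A_i)$. We use the same notation for partial matchings, which our mechanisms complete arbitrarily. Let $\mathsf{OPT}$ be the maximum welfare. A uniformly random matching has expected welfare $1$, so $\mathsf{OPT}\ge1$.

**Elicitation method.** An *approval query* with threshold $\tau\in[0,1]$ asks agent $i$ for the set $\{a:u_i(a)>\tau\}$. A *value query* asks for one number $u_i(a)$. We consider three classes of mechanisms, each contained in the next.

- With *$t$ common thresholds*, all agents answer the same $t$ approval queries, fixed in advance.
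- With *$t$ personal thresholds*, the approval queries are fixed in advance but may differ between agents.
- An *adaptive $t$-query* mechanism makes at most $t$ approval or value queries to each agent, choosing each query deterministically from everything it has seen.

A mechanism *with rankings* also receives all rankings at the start.

**Mechanisms and distortion.** A deterministic mechanism outputs a matching $A$, and a randomized one outputs a distribution over matchings. Its distortion is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf{sw}(A)]$ over all utility profiles and consistent rankings.

## 3 Lower Bounds

Our adversary answers queries according to a function that is not unit-sum, and places the missing utility only after seeing the output.

It chooses disjoint sets of items, called *layers*, with distinct positive weights. Let $w(a)$ be the weight of the layer containing $a$, or $0$ if there is none. We always ensure that $\sum_a w(a)\le1/2$. The agents of a set $B$, which is $\mathcal N$ unless stated otherwise, answer all queries as if their utility function were $w$.

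These agents rank the items by non-increasing $w$. An agent's *favorite* in a layer $C$ is her highest-ranked item of $C$. We spread favorites evenly, so that each item of $C$ is the favorite of at most $\lceil |B|/|C|\rceil$ agents of $B$. Hence, if $|C|\le|B|$,

$$\text{any set of at least }\gamma|B|\text{ agents of }B\text{ has at least }\gamma|C|/2\text{ distinct favorites in }C.\tag{1}$$

The *level* of an approval query is its threshold, and the level of a value query about $a$ is $w(a)$. An interval $[\alpha,\beta)\subseteq[0,1)$ is *free* for an agent if it contains the level of none of her queries. An item $a$ *lies in* the interval if $w(a)\in[\alpha,\beta)$.

**Lemma 3.1.** *Let $[\alpha,\beta)$ be free for agent $i$.*

*(a) Every function that equals $w$ on the items outside the interval, and takes values in $[\alpha,\beta]$ on the items inside it, is consistent with the answers of $i$.*

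*(b) If at least $1/\beta$ items lie in the interval, then some such function is unit-sum, is consistent with the ranking of $i$, and equals $\beta$ on every item of the interval whose position in that ranking is at most $1/(2\beta)$.*

*Proof.* No value query concerns an item of the interval. A threshold below $\alpha$ approves all these items under both functions, and a threshold of at least $\beta$ approves none of them. This proves (a).

For (b), start from $w$ and raise the items of the interval to $\beta$, one at a time in ranking order. Stop, possibly partway through an item, when the total reaches $1$. This happens because there are at least $1/\beta$ such items. The result is non-increasing along the ranking. Raising at most $1/(2\beta)$ items adds at most $1/2$, so the items in the stated positions are raised fully. ∎

We call the operation in (b) *filling* the interval. Since queries are deterministic, a mechanism repeats its execution on any profile that is consistent with the rankings and answers it has seen.

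The next lemma is the core of our lower bound. To keep the mechanism's welfare low, every agent needs *two* free intervals, so that one of them avoids her assigned item. To make the optimal welfare high, *one* free interval of a different shape is enough. We arrange both on the same set of layers.

**Lemma 3.2.** *Let $s\ge0$ be an integer, and let $x\ge1$ and $y\ge4(s+1)$ be powers of two with $y^{s+1}\le n/2$ and $x^{s+1}y^s\le n/4$. For every set $B$ of agents, there are rankings and a function $w$ with the following property. If each agent of $B$ answers at most $s$ queries according to $w$, then for every matching $A$ there are unit-sum utilities for $B$, consistent with the rankings and answers, such that:*

*(a) $\sum_{i\in B}u_i(A_i)\le 2(s+1)/y$;*

*(b) if $x\ge4$ and $x^{s+1}y^s\le|B|/4$, some matching gives $B$ total utility at least $x/(16(s+1))$.*

*Proof.* For $j=0,\dots,s$, define the powers of two
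$$d_j=x^{j+1}y^j,\qquad e_j=\max\{y^j,\;x^jy^{j-1}\}.$$
They satisfy $e_j\le d_j/x$ and, for $j\ge1$, also $e_j\ge d_{j-1}$ and $e_j\ge ye_{j-1}$. In particular,
$$1=e_0\le d_0\le e_1\le d_1\le\dots\le e_s\le d_s.$$
For each distinct number $b$ in this sequence, create a layer with $b$ items and weight $1/(yb)$. The layers use fewer than $2d_s\le n/2$ items, and $\sum_a w(a)\le2(s+1)/y\le1/2$.

The first family of intervals is
$$E_j=\Big[\frac1{ye_j},\frac1{e_j}\Big)\quad(0\le j\le s),\qquad E_{s+1}=\Big[0,\frac2n\Big).$$
These $s+2$ intervals are disjoint, because $e_j\ge ye_{j-1}$ and $ye_s=\max\{y^{s+1},x^sy^s\}\le n/2$. Thus at least two are free for each agent of $B$. Each has enough items to be filled: for $j\le s$ the layer of size $e_j$ lies in $E_j$, and more than $n/2$ items of weight zero lie in $E_{s+1}$.

The second family is used only under the assumptions of (b):
$$H_j=\Big[\frac1{yd_j},\frac x{4d_j}\Big)\quad(0\le j\le s).$$
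These $s+1$ intervals are disjoint, because $x/(4d_{j+1})=1/(4yd_j)$. Thus at least one is free for each agent of $B$. Each has enough items to be filled, since the layer of size $d_j$ lies in $H_j$ and $x\ge4$.

Now fix $A$. If the assumptions of (b) hold, every agent $i\in B$ with $w(A_i)=0$ fills a free $H_j$. Every other agent $i\in B$ fills a free $E_j$ that does not contain $w(A_i)$. In all cases $u_i(A_i)=w(A_i)$, which proves (a).

For (b), at least $|B|-2d_s\ge|B|/2$ agents fill some $H_j$, so at least $|B|/(2(s+1))$ of them fill the same $H_j$. By (1), these agents have at least $d_j/(4(s+1))$ distinct favorites in the layer of size $d_j$.

The layers ranked above that layer have sizes that are distinct powers of two, each at most $e_j$. So each of these agents ranks her favorite in position at most $2e_j\le2d_j/x$. By Lemma 3.1(b), she has utility $x/(4d_j)$ for it. Giving each of the distinct favorites to one such agent yields total utility at least $x/(16(s+1))$. ∎

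**Theorem 3.3.** *For $t\ge1$, every deterministic adaptive $t$-query mechanism with rankings has distortion $\Omega(n^{(t+2)/(t+1)^2}/t^2)$.*

*Proof.* Let $\Delta=n^{(t+2)/(t+1)^2}$. If $n^{1/(t+1)}<32(t+1)$, then $\Delta=O(t^2)$ and the claim is trivial. Otherwise, let $y$ be the largest power of two with $(4y)^{t+1}\le n$. Then $y>n^{1/(t+1)}/8\ge4(t+1)$.

Let $x$ be the largest power of two with $x^{t+1}y^t\le n/4$. Since $4^{t+1}y^t\le n/y\le n/4$, we have $x\ge4$. By the maximality of $x$,
$$(2xy)^{t+1}>ny/4>\Delta^{t+1}/32,$$
and so $xy>\Delta/64$. Lemma 3.2 with $B=\mathcal N$ and $s=t$ gives distortion at least $xy/(32(t+1)^2)$. ∎

The next two theorems show that neither rankings nor personal thresholds suffice on their own.

**Theorem 3.4.** *For $t\ge1$, every deterministic mechanism with rankings and $t$ common thresholds has distortion $\Omega(n^{1/t})$.*

*Proof.* Let the thresholds be $\tau_1\ge\dots\ge\tau_t$, and let $\delta=(n/8)^{1/t}$. We may assume that $\delta\ge4$, and thus $n\ge32$.

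*Case 1: some interval $[\alpha,\alpha\delta)\subseteq[2/n,1/4)$ contains no threshold.* Use one layer $C$ of weight $\alpha$ and size $m=\lfloor1/(2\alpha)\rfloor$, so that $1/(4\alpha)\le m\le n/4$. Let $A$ be the output.

An agent matched into $C$ gets utility $1/m\in[\alpha,\alpha\delta]$ for every item of $C$, and $0$ elsewhere. Every other agent fills the interval, which is possible since $m\alpha\delta\ge1$. Then $\mathsf{sw}(A)=1$. At least $3n/4$ agents have utility $\alpha\delta$ for their favorite, so (1) gives $\mathsf{OPT}\ge3m\alpha\delta/8\ge3\delta/32$.

*Case 2: there is no such interval.* The range $[2/n,1/4)$ splits into $t$ intervals of ratio $\delta$, and each contains a threshold. Hence all thresholds lie in this range. Also $\tau_{j-1}/\tau_j\le\delta$ for $j\ge2$, as otherwise $[\tau_{j-1}/\delta,\tau_{j-1})$ would fall under Case 1. Therefore $\tau_1/\tau_t\le\delta^{t-1}$.

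Let all agents rank an item $a_0$ first, followed by a set $C$ of $\lfloor n/4\rfloor$ items with evenly spread favorites. They answer every query with $\{a_0\}$. Given the output $A$, define the utilities as follows.

- The agent matched to $a_0$ has utility $2\tau_1$ for it, and $(1-2\tau_1)/(n-1)\le\tau_t$ for every other item.
- Each agent matched into $C$ has utility $1$ for $a_0$.
- Each of the remaining agents, of whom there are at least $n/2$, has utility $1-\tau_t$ for $a_0$ and $\tau_t$ for her favorite in $C$.

These utilities are consistent with the rankings and answers, and $\mathsf{sw}(A)=2\tau_1$. By (1), $\mathsf{OPT}\ge|C|\tau_t/4\ge n\tau_t/32$. The distortion is at least $n/(64\delta^{t-1})=\delta/8$. ∎

**Theorem 3.5.** *For $t\ge1$, every deterministic adaptive $t$-query mechanism without rankings has distortion $\Omega(n^{1/t}/t)$.*

*Proof.* Let $x=\lfloor(n/4)^{1/t}\rfloor$. We may assume that $x\ge4(t+1)$. For $j=0,\dots,t$, create a layer with $2x^j$ items and weight $x^{-j-1}$. These layers use at most $4x^t\le n$ items, and $\sum_aw(a)=2(t+1)/x\le1/2$.

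Let $A$ be the output. Each agent $i$ has a free interval $[x^{-j-1},x^{-j})$ with $0\le j\le t$. At least $x^j$ items other than $A_i$ lie in it. Raise these items, each to at most $x^{-j}$, until her total utility is $1$. By Lemma 3.1(a), this preserves her answers. Now $\mathsf{sw}(A)=2(t+1)/x$, whereas $\mathsf{OPT}\ge1$. ∎

We end the section with randomized mechanisms.

**Theorem 3.6.** *For $t\ge1$, every randomized adaptive $t$-query mechanism (whose queries are deterministic) has distortion $\Omega(n^{1/(t+2)}/t^3)$ with rankings, and $\Omega(n^{1/(t+1)}/t^3)$ without them.*

*Proof.* Let $h=t+1$. Set $x=\lfloor n^{1/(h+1)}\rfloor$ with rankings, and $x=\lfloor(n/2)^{1/h}\rfloor$ without. We may assume that $x\ge2h$. Put $w_j=1/(2hx^j)$ for $0\le j\le h$. For $j=1,\dots,h$, create a layer $C_j$ with $x^j$ items and weight $w_j$. The layers use at most $2x^h\le n$ items, and $\sum_aw(a)=1/2$.

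Let $p(i,a)$ be the probability that the mechanism gives item $a$ to agent $i$. Choose for each agent a free interval $[w_j,w_{j-1})$ with $1\le j\le h$. Some index $\ell$ is chosen for a set $B'$ of at least $n/h$ agents. We claim that there is a partial matching $X$ between $B'$ and $C_\ell$ with
$$|X|\ge\frac{x^\ell}{4h},\qquad\sum_{(i,a)\in X}p(i,a)\le\frac{2h}{x}|X|,$$
which, if the mechanism sees rankings, matches agents only to their favorites.

Without rankings, map $\lceil x^\ell/h\rceil$ agents of $B'$ into $C_\ell$ by a uniformly random injection. The expected value of $p$ on each pair is at most $x^{-\ell}\le1/x$, so some injection works.

With rankings, call an item of $C_\ell$ *popular* if it is the favorite of at least $n/(2hx^\ell)$ agents of $B'$. At least $n/(2h)$ agents of $B'$ have a popular favorite. By (1), there are at least $x^\ell/(4h)$ popular items. Match each popular item $a$ to the agent of $B'$ with favorite $a$ who minimizes $p(i,a)$. This minimum is at most $2hx^\ell/n\le2h/x$, which proves the claim.

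Each agent now adds her missing utility of $1/2$ to her chosen layer $C_j$. An agent outside $X$ spreads it evenly, reaching $w_j+1/(2x^j)\le x^{-j}\le w_{j-1}$ on each item. If $(i,a)\in X$, agent $i$ raises $a$ to $w_{\ell-1}\le1/2$ and spreads the remainder evenly over the rest of $C_\ell$. Since $a$ gets at least its even share, the other items stay at most $x^{-\ell}$. These utilities are consistent with the answers by Lemma 3.1(a), and with the rankings if those are reported.

Let $V=\mathsf{sw}(X)=|X|w_{\ell-1}\ge x/(8h^2)$. Apart from the pairs in $X$, every utility for an item of $C_j$ is at most $1/|C_j|$. So the expected welfare is at most $h+2hV/x\le10h^3V/x$, and the distortion is at least $x/(10h^3)$. ∎

## 4 Upper Bounds

Our mechanisms share the following subroutine, a variant of the geometric maximal matching of Amanatidis et al. (2026).

**Definition 4.1.** For a set $B$ of agents, an integer $s\ge0$ and $\rho>1$, the procedure $\mathsf{Greedy}(B,s,\rho)$ gives the agents of $B$ the thresholds $\rho^{-1},\dots,\rho^{-s}$. It starts with all items available and runs phases $j=1,\dots,s$. In phase $j$, each unmatched agent of $B$ in turn takes an available item of utility greater than $\rho^{-j}$, if there is one. Such a pair has *score* $\rho^{-j}$. The score of the resulting partial matching is the sum of the scores of its pairs.

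**Lemma 4.2.** *Suppose that $\mathsf{Greedy}(B,s,\rho)$ returns $G$ with score $W$. Then $\mathsf{sw}(G)\ge W$ and $|G|\le\rho^sW$. Moreover:*

*(a) every partial matching $X$ of agents of $B$ has $\mathsf{sw}(X)\le2\rho W+|X|\rho^{-s}$;*

*(b) if $i\in B$ is unmatched in $G$, then $\sum_{a\in S}u_i(a)\le\rho W+|S|\rho^{-s}$ for every $S\subseteq\mathcal M$.*

*Proof.* The score of each pair lies between $\rho^{-s}$ and its utility, which gives the first two claims.

Suppose that $i\in B$ and $\rho^{-j}<u_i(a)\le\rho^{-j+1}$ for some $1\le j\le s$. By the end of phase $j$, either $i$ or $a$ belongs to a pair of $G$, and this pair has score at least $\rho^{-j}\ge u_i(a)/\rho$. Charge $(i,a)$ to that pair. Each pair of $G$ is charged at most twice in (a) and at most once in (b). Every utility that is not charged is at most $\rho^{-s}$. ∎

The additive loss in (a) is harmless if some minimum welfare $F$ is guaranteed by other means. The panel provides this guarantee. If its greedy score is small, then most of its members must spread their utility over many items, and their rankings identify those items.

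**Lemma 4.3.** *Let $r\ge0$ be an integer, $y=n^{1/(r+1)}$, and $1/n\le F\le1/y$. Let $P$ be a set of $\lceil Fn\rceil$ agents, and let $W_P$ be the score of $\mathsf{Greedy}(P,r,y)$.*

*(a) Every matching gives $P$ total utility at most $2y(W_P+F)$.*

*(b) If $W_P<F/4$, then using the rankings of $P$ we can compute a partial matching of welfare at least $F/8$. One additional threshold $1/(2n)$ for the agents of $P$ can replace their rankings.*

*Proof.* Part (a) follows from Lemma 4.2(a), since $|P|y^{-r}\le2Fny^{-r}=2Fy$.

For (b), let $k=\lceil Fn/4\rceil$. At most $y^rW_P<Fn/4$ agents are matched, so at least $k$ agents of $P$ are unmatched. By Lemma 4.2(b), the top $k-1$ items of such an agent have total utility at most
$$yW_P+(k-1)y^{-r}<\frac{Fy}4+\frac{Fy}4\le\frac12.$$
Her other items therefore have total utility more than $1/2$, and so each of her top $k$ items has utility more than $1/(2n)$.

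For each of $k$ unmatched agents, either the ranking or the additional threshold identifies $k$ items of utility more than $1/(2n)$. Discard the greedy matching, and let these agents in turn take one such item that is still available. The welfare is at least $k/(2n)\ge F/8$. ∎

**Definition 4.4.** Let $y=n^{1/(t+1)}$, $F=1/y$, and $\Delta=(n/F)^{1/(t+1)}=n^{(t+2)/(t+1)^2}$. The *panel mechanism* fixes a set $P$ of $\lceil Fn\rceil$ agents and lets $Q=\mathcal N\setminus P$. It runs $\mathsf{Greedy}(P,t,y)$ and $\mathsf{Greedy}(Q,t,\Delta)$ separately. If either score is at least $F/4$, it outputs the matching with the larger score. Otherwise, it outputs the matching of Lemma 4.3(b).

**Example 4.5.** For $t=1$, about $\sqrt n$ agents get the threshold $n^{-1/2}$, and all others get $n^{-3/4}$. If a panel member approves an item, that pair alone has welfare above $n^{-1/2}$. If none does, then $\Omega(\sqrt n)$ panel members can each get utility $\Omega(1/n)$ from a highly ranked item. Either way, the welfare is $\Omega(n^{-1/2})$. Unapproved pairs contribute $O(n^{1/4})$ to the optimum, which is within a factor $O(n^{3/4})$ of this guarantee.

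**Theorem 4.6.** *For $t\ge1$, the panel mechanism is deterministic, uses $t$ personal thresholds and the rankings of the panel, and has distortion at most $32\,n^{(t+2)/(t+1)^2}$.*

*Proof.* Let $W_P$ and $W_Q$ be the two scores, and let $V=\max\{W_P,W_Q,F/4\}$. The output has welfare at least $V/2$. Apply Lemma 4.3(a) to $P$ and Lemma 4.2(a) to $Q$. Since $y\le\Delta$ and $n\Delta^{-t}=F\Delta$,
$$\mathsf{OPT}\le2y(W_P+F)+2\Delta W_Q+F\Delta\le10\Delta V+6\Delta V=16\Delta V.\qquad∎$$

For randomized mechanisms, common thresholds are enough. Latifian and Voudouris mix a threshold-based matching with a uniformly random one. We add a third lottery that uses the rankings.

**Definition 4.7.** Let $\rho=n^{1/(t+2)}$ and $b=\lceil\rho\rceil$. The *three-lottery mechanism* does each of the following with probability $1/3$.

1. It outputs a uniformly random matching.
2. It outputs $\mathsf{Greedy}(\mathcal N,t,\rho)$.
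3. It lets each agent in turn claim her highest-ranked item among those with fewer than $b$ claims. It then gives each claimed item to a uniformly random claimant.

**Theorem 4.8.** *For $t\ge1$, the three-lottery mechanism uses rankings and $t$ common thresholds, and has distortion at most $6\,n^{1/(t+2)}$.*

*Proof.* Let $L_1=1$, $L_2$ and $L_3$ be the expected welfare of the three branches. Call an item *full* if it ends up with $b$ claims. There are at most $n/\rho$ full items. By Lemma 4.2(a), the optimal pairs involving full items have total utility at most
$$2\rho L_2+\frac n\rho\,\rho^{-t}=2\rho L_2+\rho L_1.$$
An agent whose optimal item is not full claims an item that is at least as good, and receives it with probability at least $1/b\ge1/(2\rho)$. So the remaining optimal pairs have total utility at most $2\rho L_3$. Hence $\mathsf{OPT}\le2\rho(L_1+L_2+L_3)$, which is $6\rho$ times the expected welfare. ∎

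Given rankings, phase $j$ of $\mathsf{Greedy}$ needs only one yes/no question per agent: does her highest-ranked available item have utility above $\rho^{-j}$? A value query answers this question. Each agent takes part in only one run of $\mathsf{Greedy}$, so Theorems 3.3 and 4.6 give the following.

**Corollary 4.9.** *For fixed $t\ge1$ and unit-sum utilities, the best distortion of deterministic mechanisms with rankings and $t$ adaptive value queries per agent is $\Theta(n^{(t+2)/(t+1)^2})$. The same holds for $t$ adaptive questions per agent of the form "is $u_i(a)>\tau$?".*

## 5 Generalized Setting

Some reviewers are willing to fill in longer forms than others. Suppose that each agent has a known *budget* in $\{0,\dots,T\}$, which bounds the number of queries she answers. Let $\mathcal N_s$ be the class of agents with budget $s$, let $n_s=|\mathcal N_s|$, and define
$$F=\max_{0\le s\le T}\min\Big\{\frac{n_s}n,\;n^{-1/(s+1)}\Big\},\qquad D=\max_{0\le s\le T}\Big(\frac{n_s}F\Big)^{1/(s+1)}.$$
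Up to a constant, $F$ is the welfare that the best available panel guarantees.

**Theorem 5.1.** *For every fixed $T$ and all budgets in $\{0,\dots,T\}$, the best distortion of deterministic mechanisms with rankings is $\Theta(D)$. Personal thresholds achieve $(32+12T)D$, and the lower bound holds for adaptive mechanisms.*

*Proof.* For the upper bound, let $r$ attain the maximum defining $F$, and let $y=n^{1/(r+1)}$. Then $1/n\le F\le1/y$ and $Fn\le n_r$, and the latter implies $y\le D$. Choose a panel $P\subseteq\mathcal N_r$ of size $\lceil Fn\rceil$.

Run $\mathsf{Greedy}(P,r,y)$ and, separately for each $s$, $\mathsf{Greedy}(\mathcal N_s\setminus P,s,D)$. Call the scores $W_P$ and $W_s$, and let $V$ be the maximum of $F/4$ and all these scores. Output the matching with the highest score if that score is at least $F/4$, and use Lemma 4.3(b) otherwise. The welfare is at least $V/2$. Since $n_sD^{-s}\le FD$,
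$$\mathsf{OPT}\le2y(W_P+F)+\sum_{s=0}^T(2DW_s+FD)\le(16+6T)DV.$$

For the lower bound, since $D\le n^2$, we may assume that $n\ge(32(T+1))^{T+1}$. Now let $y$ be the largest power of two that is at most $1/(4F)$. As $F\le n^{-1/(T+1)}$, we have $y>1/(8F)\ge4(T+1)$. Call class $s$ *small* if $n_s\le Fn$. If it is not small, the definition of $F$ forces $n^{-1/(s+1)}\le F$, and so $y^{s+1}\le n/4$.

Let $q$ attain the maximum defining $D$. Let $x$ be the largest number of the form $2^k$, $k\in\mathbb Z$, with $x^{q+1}y^q\le n_q/4$. Then $(2xy)^{q+1}>n_qy/4>D^{q+1}/32$, so $xy>D/64$. The adversary treats each class separately.

- If $x\ge4$, it applies Lemma 3.2 to $\mathcal N_q$ with parameters $q,x,y$. The condition $y^{q+1}\le n/2$ holds even if this class is small, because then $y^{q+1}\le yn_q/4\le n/16$.
- To each remaining class $s$ that is not small, it applies Lemma 3.2 with parameters $s,1,y$.
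- In each remaining small class, all utilities are $1/n$. Such a class contributes at most $F\le1/y$ to any matching.

The output therefore has welfare at most $2(T+1)^2/y$. Also $\mathsf{OPT}\ge x/(16(T+1))$, by Lemma 3.2(b) if $x\ge4$, and because $\mathsf{OPT}\ge1$ otherwise. The distortion is at least $xy/(32(T+1)^3)=\Omega(D)$. ∎

A panel with a longer form does not need to report rankings. As a result, a vanishing fraction of the agents can nearly replace randomization.

**Corollary 5.2.** *For every fixed $t\ge1$, there is a deterministic mechanism without rankings, with all thresholds fixed in advance, that has distortion $O((n\log^2n)^{1/(t+1)})$. It gives $O(\log n)$ thresholds to $O(n/\log^2n)$ agents, and $t$ thresholds to everyone else.*

*Proof.* Let $r=\lceil\log_2n\rceil$, $y=n^{1/(r+1)}\le2$, $F=1/\log_2^2n$, and $\Delta=(n/F)^{1/(t+1)}$. For large $n$, we have $1/n\le F\le1/y$ and $y\le\Delta$. Run the panel mechanism with these parameters, using $\mathsf{Greedy}(P,r,y)$ for the panel and the additional threshold of Lemma 4.3(b) in place of rankings. The calculation in the proof of Theorem 4.6 bounds the distortion by $32\Delta$. ∎

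For example, without rankings, one threshold for every agent forces deterministic distortion $\Omega(n)$ by Theorem 3.5. An average of $1+O(1/\log n)$ thresholds per agent gives $O(\sqrt n\log n)$.

## 6 Conclusion and Open Problems

For unit-sum utilities, deterministic queries and fixed $t$, we determined when agents benefit from being given different thresholds. Among the four settings we considered, they do so only for deterministic mechanisms with rankings. There, two forms fixed in advance are asymptotically as powerful as adaptive value queries.

Our adaptive lower bounds lose a factor polynomial in $t$, and the exact dependence on a growing $t$ remains open. We also do not know the counterpart of Theorem 5.1 without rankings. Finally, it would be interesting to study panels when agents have capacities and items have several copies.
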